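\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}

\begin{document}

\title[Pinsky and Kuratsubo phenomena for neural networks]{The Pinsky and Kuratsubo phenomena for deep neural networks trained with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fourier series of the indicator function of a $d$-dimensional ball diverges at the center if $d\ge3$ (Pinsky phenomenon) and at every rational point if $d\ge5$ (Kuratsubo phenomenon). We show that both phenomena also occur for deep ReLU networks, where they are caused by the optimizer. If the output layer of a wide random network is trained by gradient descent, the network converges at every point. If it is trained by Nesterov's method, it diverges at the center exactly when $d\ge5$, and at the other rational points exactly when $d\ge9$. For $d=9$ the rational points are the only points of divergence. We find the thresholds and the exact rates of divergence for every friction parameter $\alpha\ge3$.
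\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find out whether a deep neural network can diverge in the same way as a Fourier series. Fix $d\ge2$ and $0<\rho<1/2$. On $\T^d=\R^d/\Z^d$, identified with $[-1/2,1/2)^d$, put
\[
f^\circ(x)=\begin{cases}1,&|x|<\rho,\\ 1/2,&|x|=\rho,\\ 0,&|x|>\rho.\end{cases}
\]
For a model $f_N(W,x)$ with parameters $W$, the loss is
\[
E(W)=\frac12\int_{\T^d}|f_N(W,x)-f^\circ(x)|^2dx .
\]
We minimize it by the iteration
\begin{equation}\label{iteration}
W^{t+1}=V^t-\nabla E(V^t),\qquad V^t=W^t+\eta_t(W^t-W^{t-1}),\qquad V^0=W^0 .
\end{equation}
The choice $\eta_t=0$ is gradient descent. Nesterov's method \cite{N,SBC} with friction $\alpha\ge3$ is the choice
\[
\eta_t=\frac{t-1}{t+\alpha-1},
\]
and $\alpha=3$ is the standard value.

If $f_N$ is a trigonometric polynomial with frequencies in a ball, training produces a spherical partial sum of $f^\circ$. Kuratsubo \cite{K} proved that for $d\ge5$ these sums diverge at all rational points. Kawasumi and Yoneda \cite{KY} contrasted this with a specially designed ReLU network, for which gradient descent gives pointwise convergence. One may then suspect that divergence at rational points is a defect of the trigonometric system alone.

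\begin{question}\label{question}
Can deep ReLU networks trained on $f^\circ$, with loss tending to zero, exhibit the Pinsky or the Kuratsubo phenomenon? If so, in which dimensions?
\end{question}

We first recall related work. Divergence of the Fourier series at the center was found by Pinsky, Stanton and Trapa \cite{PST}, and Pinsky and Taylor \cite{PT} explained it as the focusing of a wave. The most complete results on rational points are due to Kuratsubo and Nakai \cite{KN}. They rest on Nov\'ak's treatment of weighted lattice point problems by the circle method; see for example \cite{No}.

On the side of optimization, Su, Boyd and Cand\`es \cite{SBC} described Nesterov's method as a damped oscillation. Its convergence for least squares problems has been studied in Hilbert space norms \cite{Ki,PR}, which do not detect the effects considered here. We will use the following formula of Kindermann. For a quadratic loss, $t$ steps of \eqref{iteration} multiply the error along an eigenvector of the Hessian with eigenvalue $\mu$ by a polynomial $r_t(\mu)$ of degree $t$. For gradient descent, $r_t(\mu)=(1-\mu)^t$.

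\begin{lemma}[{\cite[Theorem 1]{Ki}}]\label{Kindermann}
For Nesterov's method, with $\nu=\alpha/2$ and $t\ge1$,
\[
r_t(\sin^2\theta)=(\cos\theta)^{t+1}\,\frac{C^\nu_{t-1}(\cos\theta)}{C^\nu_{t-1}(1)},
\]
where $C^\nu_n$ is the Gegenbauer polynomial. In particular $|r_t|\le1$ on $[0,1]$, and $r_t(\mu)\to0$ as $t\to\infty$ for $0<\mu<1$.
\end{lemma}

The passage from a wide random network to a kernel is also known \cite{CS,DFS}. Bietti and Bach \cite{BB} derived the eigenvalue decay of such kernels on the sphere from their singularity on the diagonal, and Lemma \ref{kernel} below adapts their idea to the torus. To our knowledge, neither of the two phenomena has been obtained before for a trained ReLU network.

Section 2 recalls what is known for Fourier series. Section 3 describes the network and states the main theorem, which is proved in Section 4. The appendix contains the reduction to infinite width.

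\section{The Fourier series case}

Write $e(u)=e^{2\pi iu}$. For the model $\sum_{|k|<N}W_ke(k\cdot x)$, both optimizers lead to
\[
S_N(x)=\sum_{|k|<N}\widehat{f^\circ}(k)e(k\cdot x).
\]
For comparison with our theorem, we record its behavior as the real parameter $N$ tends to infinity.

\begin{proposition}[{\cite[Corollary 1.2, Theorems 1.3 and 1.5]{KN}}]\label{Fourier}
$S_N(0)$ diverges if and only if $d\ge3$. Let $x\ne0$. If $d\le4$, then $S_N(x)\to f^\circ(x)$. If $d\ge5$, then
\[
\limsup_{N\to\infty}N^{-(d-5)/2}|S_N(x)-f^\circ(x)|
\]
is finite and positive for $x\in\Q^d$, and zero for $x\notin\Q^d$. In all dimensions $S_N\to f^\circ$ almost everywhere.
\end{proposition}

Here the optimizer plays no role, and the divergence comes from the sharp cutoff $|k|<N$. The network below has no such cutoff, and we do not use Proposition \ref{Fourier} in the proofs.

\section{The deep neural network case}

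Let $h(u)=\max\{u,0\}$, acting on vectors coordinatewise. We feed a point of $\T^d$ to the network as the unit vector
\[
z^0(x)=\frac1{\sqrt{2d}}\big(\sqrt d,\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_d,\sin2\pi x_d\big),
\]
whose constant coordinate supplies a bias. Fix a depth $D\ge1$. The fully connected network of width $N$ is
\[
z^\ell(x)=\sqrt{2/N}\;h\big(w^\ell z^{\ell-1}(x)\big)\in\R^N\quad(1\le\ell\le D),\qquad f_N(W,x)=W\cdot z^D(x).
\]
The entries of the matrices $w^\ell$ are independent standard Gaussian variables and are kept fixed. The output layer $W\in\R^N$ is trained by \eqref{iteration} from $W^0=0$.

We let the width grow with the training time. Fix any integers $N_t\ge t^9$, and let
\[
f^t(x):=f_{N_t}(W^t,x)
\]
be the network of width $N_t$ after $t$ steps. Put
\[
\gamma_0=\frac{d-\alpha-2}{d+5},\qquad \gamma_1=\frac{d-2\alpha-3}{d+7},\qquad
\Delta_\gamma(x)=\limsup_{t\to\infty}\frac{|f^t(x)-f^\circ(x)|}{t^{\gamma}} .
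\]
A sequence is said to diverge if it has no finite limit.

\begin{theorem}\label{main}
Let $d\ge2$, $D\ge1$ and $0<\rho<1/2$, and let $\alpha\ge3$ be real. The following statements hold with probability one.
\begin{enumerate}
\item For gradient descent, $f^t(x)\to f^\circ(x)$ for every $x\in\T^d$.
\item For Nesterov's method, $f^t\to f^\circ$ in $L^2$ and almost everywhere.
\item {\rm (Pinsky phenomenon.)} For Nesterov's method, $f^t(0)\to f^\circ(0)$ if $d<\alpha+2$. If $d\ge\alpha+2$, then $f^t(0)$ diverges and $0<\Delta_{\gamma_0}(0)<\infty$.
\item {\rm (Kuratsubo phenomenon.)} Let $x\ne0$. For Nesterov's method, $f^t(x)\to f^\circ(x)$ if $d<2\alpha+3$. If $d\ge2\alpha+3$, then
\[
\begin{cases}
f^t(x)\text{ diverges and }0<\Delta_{\gamma_1}(x)<\infty,&x\in\Q^d,\\
\Delta_{\gamma_1}(x)=0,&x\notin\Q^d.
\end{cases}
\]
\end{enumerate}
In particular, Question \ref{question} has an affirmative answer.
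\end{theorem}

\begin{corollary}
For the standard momentum $\eta_t=(t-1)/(t+2)$, the set of points where $f^t$ diverges is almost surely
\[
\begin{cases}
\text{empty},&2\le d\le4,\\
\{0\},&5\le d\le8,\\
\Q^d/\Z^d,&d=9,\\
\text{a null set containing $\Q^d/\Z^d$ and a dense $G_\delta$ set},&d\ge10.
\end{cases}
\]
\end{corollary}

For the last line, note that the $f^t$ are continuous. Hence $\{x:\sup_t|f^t(x)|=\infty\}$ is a $G_\delta$ set, and it contains $\Q^d/\Z^d$ when $\gamma_1>0$.

The idea behind the theorem is the following. Under Nesterov's method the error at frequency $k$ oscillates with a phase close to $ct|k|^{-s}$, where $s=(d+3)/2$. So the error is a dispersive wave emitted by the sphere $|x|=\rho$. The frequencies $|k|\approx t^{1/(s+1)}$ focus at the center. At the lower frequencies $|k|\approx t^{1/(s+2)}$, the phase changes by an amount of order one between consecutive integer values of $|k|^2$. This produces Gauss sums, and the wave reassembles at rational points, much as in the Talbot effect \cite{BK}. The friction decides whether these two contributions tend to zero.

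\begin{remark}
Our setting differs from that of \cite{KY}, where the first layer of a special network is trained and $t\to\infty$ is taken before $N\to\infty$. We make no claim about that network. Also, for $d>2\alpha+3$ we do not determine which irrational points are points of divergence.
\end{remark}

\section{Proof of the main theorem}

Throughout,
\[
\nu=\frac\alpha2\ge\frac32,\qquad s=\frac{d+3}2,\qquad \sigma=\frac{d-2\alpha-3}2,\qquad \tau=t-1+\nu .
\]
Constants in $\lesssim$ and $\asymp$ may depend on $d,D,\alpha,\rho$ and the point $x$. A bound containing a free exponent $j$ holds for every $j$, with a constant depending on $j$. We write $b\in S^m$ if derivatives of order $j$ of $b$ are $O(|\xi|^{m-j})$ for large $|\xi|$. An \emph{amplitude} is a function, possibly depending on parameters, that has support in a fixed compact set and uniformly bounded derivatives of every order. We use the standard stationary and nonstationary phase estimates and van der Corput's lemma \cite[Chapter VIII]{St}.

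Let
\[
\kappa(u)=\frac1\pi+\frac u2+\frac1\pi\int_0^u\arcsin y\,dy,\qquad v(x)=\frac1d\sum_{i=1}^d\sin^2\pi x_i,
\]
and let $K(x)=\kappa^{\circ D}(1-v(x))$, where $\kappa^{\circ D}$ is the $D$-fold iterate. Let $\mu_k$ be the Fourier coefficients of $K$. The network of infinite width is
\begin{equation}\label{ut}
u^t(x)=\sum_{k\in\Z^d}\big(1-r_t(\mu_k)\big)\widehat{f^\circ}(k)e(k\cdot x).
\end{equation}
In Appendix \ref{app} we show that, for both optimizers,
\begin{equation}\label{width}
\sup_{x}|f^t(x)-u^t(x)|\to0\qquad\text{almost surely.}
\end{equation}
It therefore suffices to prove the theorem for $u^t$.

\subsection{The eigenvalues and the residual polynomials}

\begin{lemma}\label{kernel}
We have $\mu_k>0$ for all $k$, and $\sum_k\mu_k=1$. Write $\mu_k=\sin^2\theta_k$ with $0<\theta_k\le\theta_*<\pi/2$. For large $|k|$ we have $\theta_k=\theta(k)$, where $\theta(\xi)$ is a real even function with
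\[
\theta(\xi)-c_0|\xi|^{-s}\in S^{-s-2},\qquad c_0>0 .
\]
\end{lemma}

\begin{proof}
The Fourier coefficients of $(1-v)^n$ are nonnegative, and they are positive for $|k_1|+\dots+|k_d|\le n$. The Taylor coefficients of $\kappa$ are nonnegative with sum $1$. The linear one and infinitely many others are positive. Hence all $\mu_k$ are positive, and their sum is $K(0)=1$.

The function $K$ is smooth on $\T^d\setminus\{0\}$. For small $y\ge0$,
\[
1-\kappa(1-y^2)=y^2-\frac4\pi\int_0^yw\arcsin\frac w{\sqrt2}\,dw=y^2-cy^3+\cdots,\qquad c>0.
\]
Thus $(1-\kappa(1-y^2))^{1/2}=y-\frac c2y^2+\cdots$ is a convergent power series. Iterating it $D$ times gives $K=1-y^2+Dcy^3+\cdots$ with $y=\sqrt v$. Separating even and odd powers, we see that near $0$ the function $K$ is the sum of a smooth function, a positive multiple of $|x|^3$, and a function whose derivatives of order $j$ are $O(|x|^{5-j})$.

Take an even real $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{n\in\Z^d}\chi(x+n)=1$, and let $m$ be the Fourier transform of $\chi K$ on $\R^d$. Then $\mu_k=m(k)$. Away from the origin, the Fourier transform of $|x|^3$ is
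\[
\pi^{-3-d/2}\frac{\Gamma((d+3)/2)}{\Gamma(-3/2)}|\xi|^{-d-3},
\]
and this coefficient is positive. So $m(\xi)-c_0^2|\xi|^{-2s}\in S^{-2s-2}$ for some $c_0>0$. Put $\theta=\arcsin\sqrt m$.
\end{proof}

In particular \eqref{ut} converges absolutely, because $r_t(0)=1$.

\begin{lemma}\label{filter}
For Nesterov's method, $r_t(\sin^2\theta)=r(\tau,\theta)$, where $r$ is smooth on $[\nu,\infty)\times(0,\theta_*]$ and has the following properties. Fix $C\ge1$, and let $\mathcal D$ be any product, possibly empty, of the operators $\tau\partial_\tau$ and $\theta\partial_\theta$.
\begin{enumerate}
\item[(a)] If $\tau\theta\le C$, then $|\mathcal D(1-r)|\lesssim(\tau\theta)^2$.
\item[(b)] If $\tau\theta\ge1/C$, then $r=\sum_\pm e^{\pm i\tau\theta}A_\pm(\tau,\theta)$, where $|\mathcal DA_\pm|\lesssim(\tau\theta)^{-\nu}$ and
\[
A_\pm=(\tau\theta)^{-\nu}\Big(c_\pm+O\big((\tau\theta)^{-1}+\tau\theta^2\big)\Big),\qquad c_\pm\ne0 .
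\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Dirichlet--Mehler formula \cite[18.10.1]{DLMF} states that
\[
\frac{C^\nu_{t-1}(\cos\theta)}{C^\nu_{t-1}(1)}=c_\nu(\sin\theta)^{1-2\nu}\int_0^\theta\cos(\tau\phi)(\cos\phi-\cos\theta)^{\nu-1}d\phi,\qquad c_\nu>0.
\]
After the substitution $\phi=\theta y$, the right side becomes $J(\tau\theta,\theta)$, where
\[
J(z,\theta)=\int_{-1}^1e^{izy}(1-y^2)^{\nu-1}g_0(\theta,y)\,dy
\]
and $g_0$ is smooth, positive and even in each variable on $[-\theta_*,\theta_*]\times[-1,1]$. So $J$ is smooth and even in each variable, and $J(0,0)=1$.

Separate the two endpoints by a partition of unity. This writes $J$ as
\[
\sum_\pm e^{\pm iz}\int_0^\infty e^{\mp izw}w^{\nu-1}g_\pm(\theta,w)\,dw,
\]
with $g_\pm$ smooth, compactly supported in $w$, and $g_\pm(0,0)>0$. Each integral, and each of its $\theta$-derivatives, is a symbol of order $-\nu$ in $z$. Its leading term is $\Gamma(\nu)(\pm iz)^{-\nu}g_\pm(\theta,0)$.

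By Lemma \ref{Kindermann}, we may take $r=e^{-Y}J(\tau\theta,\theta)$ with $Y=-(\tau+2-\nu)\log\cos\theta$. Since $Y\asymp\tau\theta^2$ and $|\mathcal DY|\lesssim Y$, we have $|\mathcal D(1-e^{-Y})|\lesssim\min\{1,\tau\theta^2\}$. Both assertions follow.
\end{proof}

We also recall that the Fourier transform of the ball is
\begin{equation}\label{ball}
\widehat{f^\circ}(\xi)=\rho^{d/2}|\xi|^{-d/2}J_{d/2}(2\pi\rho|\xi|)=\sum_\pm e(\pm\rho|\xi|)b_\pm(\xi),
\end{equation}
where $b_\pm(\xi)-c'_\pm|\xi|^{-(d+1)/2}\in S^{-(d+3)/2}$ and $c'_\pm\ne0$. The next lemma is the classical estimate of the circle method.

\begin{lemma}\label{Weyl}
Let $a$ be an amplitude, $M\ge1$ and $k_0,y\in\R^d$. Put
\[
\Theta(\beta)=\sum_{k\in\Z^d}a\Big(\frac{k-k_0}M\Big)e(\beta|k|^2+k\cdot y).
\]
If $l/q$ is a reduced fraction with $1\le q\le M$ and $|\beta-l/q|\le1/(qM)$, then
\begin{equation}\label{arc}
|\Theta(\beta)|\lesssim M^dq^{-d/2}\big(1+M^2|\beta-l/q|\big)^{-d/2}.
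\end{equation}
If $d\ge5$, then $\int_0^1|\Theta(\beta)|\,d\beta\lesssim M^{d-2}$. Both bounds are uniform in $k_0$ and $y$.
\end{lemma}

\begin{proof}
Put $Y=1+M^2|\beta-l/q|$ and $y'=y+2(\beta-l/q)k_0$. Expand $e(l|k|^2/q)$ in the characters $e(k\cdot n/q)$. The coefficients are normalized Gauss sums, of modulus at most $(2/q)^{d/2}$. Poisson summation and stationary phase give
\[
|\Theta(\beta)|\lesssim q^{-d/2}M^dY^{-d/2}\sum_{n\in\Z^d}\big(1+M|y'+n/q|/Y\big)^{-d-1}.
\]
The last sum is bounded since $qY\le2M$. This proves \eqref{arc}. By Dirichlet's theorem every $\beta$ admits such a fraction $l/q$, so the integral is $O(M^{d-2}\sum_qq^{1-d/2})$.
\end{proof}

\subsection{Upper bounds}

Take a smooth radial $\varphi$ equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Put $\psi(\xi)=\varphi(\xi)-\varphi(2\xi)$ and
\[
U_\lambda^t(x)=\sum_k\psi(k/\lambda)\,r_t(\mu_k)\widehat{f^\circ}(k)e(k\cdot x).
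\]
The means $\sum_k\varphi(k/\lambda)\widehat{f^\circ}(k)e(k\cdot x)$ are convolutions of $f^\circ$ with a radial approximate identity. They tend to $f^\circ(x)$ at every point, including the points of the sphere. Hence, for a fixed large power of two $\lambda_0$,
\begin{equation}\label{decomposition}
f^\circ(x)-u^t(x)=o(1)+\sum_{\lambda>\lambda_0}U^t_\lambda(x)\qquad(t\to\infty),
\end{equation}
where $\lambda$ runs over powers of two. For each fixed $\lambda$ we have $U^t_\lambda\to0$ as $t\to\infty$. The size of $U^t_\lambda$ is governed by
\[
\Phi=\tau\lambda^{-s}\qquad\text{and}\qquad L=\Phi/\lambda^2 .
\]

\begin{proposition}\label{upper}
Fix $x\in\T^d$. For gradient descent, $|U^t_\lambda(x)|\lesssim\lambda^{-1}$. For Nesterov's method there is $\epsilon>0$ such that
\begin{equation}\label{key}
|U^t_\lambda(x)|\lesssim\lambda^{-\epsilon}+\mathbf 1_{\{x=0,\ \Phi\asymp\lambda\}}\lambda^{(d-\alpha-2)/2}+\mathbf 1_{\{\sigma\ge0\}}\tau^{\gamma_1}\min\{L,1/L\}^{1/2}.
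\end{equation}
These bounds are uniform in $t\ge1$ and $\lambda>\lambda_0$. Moreover, if $\sigma\ge0$, $x\notin\Q^d$ and $B\ge1$ is fixed, then
\begin{equation}\label{irrational}
U^t_\lambda(x)=o(\tau^{\gamma_1})\quad\text{as }t\to\infty,\text{ uniformly for }1/B\le L\le B.
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta=1/(2d+4)$.

\smallskip
\emph{Step 1: gradient descent, and the range $\Phi\le\lambda^\delta$.}
Let $n(\xi)=\psi(\xi)r_t(\sin^2\theta(\lambda\xi))$. Its inverse Fourier transform $\check n$ is even, has integral zero, and satisfies $|\check n(y)|\lesssim\|n\|_{C^{d+2}}(1+|y|)^{-d-2}$. Therefore
\[
U^t_\lambda(x)=\frac12\int_{\R^d}\check n(y)\big[f^\circ(x+y/\lambda)+f^\circ(x-y/\lambda)-2f^\circ(x)\big]dy .
\]
Let $c>0$ be small, depending on $x$. If $|x|\ne\rho$, the bracket vanishes for $|y|<c\lambda$. If $|x|=\rho$, it vanishes for such $y$ unless $|x\cdot y|\le|y|^2/(2\lambda)$. The part of this exceptional set in $\{|y|\le R\}$ has measure $O(R^{d+1}/\lambda)$. In both cases
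\[
|U^t_\lambda(x)|\lesssim\lambda^{-1}\|n\|_{C^{d+2}} .
\]
For gradient descent, $n=\psi e^{-Y}$ with $Y=-2t\log\cos\theta(\lambda\xi)$. All derivatives of $Y$ are $O(Y)$, so $\|n\|_{C^{d+2}}\lesssim1$. For Nesterov's method, Lemma \ref{filter} gives $\|n\|_{C^{d+2}}\lesssim(1+\Phi)^{d+2}$. So $|U^t_\lambda(x)|\lesssim\lambda^{-1/2}$ when $\Phi\le\lambda^\delta$.

\smallskip
From now on we consider Nesterov's method with $\Phi>\lambda^\delta$. By Lemma \ref{kernel}, Lemma \ref{filter}(b) and \eqref{ball}, $U^t_\lambda(x)$ is a sum of four terms of the form
\begin{equation}\label{S}
\lambda^{-(d+1)/2}\Phi^{-\nu}S,\qquad S=\sum_ka(k/\lambda)\,e\big(k\cdot x+F(|k|^2)+Lp(k/\lambda)\big).
\end{equation}
Here $a$ is an amplitude supported in $1/2\le|\xi|\le2$, $p$ is a real amplitude, and
\[
F(n)=\pm\frac{c_0\tau}{2\pi}n^{-s/2}\pm\rho\,n^{1/2}
\]
with independent signs. The term $Lp$ comes from the remainder in Lemma \ref{kernel}, which need not be radial. Whenever $L$ is bounded, we absorb $e(Lp)$ into $a$.

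\smallskip
\emph{Step 2: the range $\lambda^\delta<\Phi\le\lambda^{1+\delta}$.}
By Poisson summation,
\[
S=\lambda^d\sum_{y\in x+\Z^d}I(y),\qquad I(y)=\int a(\xi)\,e\big(\lambda y\cdot\xi+F(\lambda^2|\xi|^2)\big)d\xi .
\]
The derivatives of $F(\lambda^2|\xi|^2)$ are $O(\lambda+\Phi)$. So $|I(y)|\lesssim(\lambda|y|)^{-j}$ for $|y|\ge C(1+\Phi/\lambda)$, with $C$ large. For any $y\ne0$, stationary phase on the spheres $|\xi|=\text{const}$ gives $|I(y)|\lesssim(\lambda|y|)^{-(d-1)/2}$. Hence the terms $y\neq0$ contribute to \eqref{S} at most a constant times
\[
\Phi^{-\nu}(1+\Phi/\lambda)^d\lesssim\lambda^{-\delta}.
\]
The term $y=0$ occurs only if $x=0$. Its phase is $\pm(c_0\Phi/2\pi)|\xi|^{-s}\pm\rho\lambda|\xi|$, so $|I(0)|\lesssim\lambda^{-j}$ unless $\Phi\asymp\lambda$. In the latter case van der Corput's lemma in the variable $|\xi|$ gives $|I(0)|\lesssim\lambda^{-1/2}$. This yields the second term of \eqref{key}.

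If $d\le4$ and $\Phi>\lambda^{1+\delta}$, the trivial bound $|S|\lesssim\lambda^d$ gives $|U^t_\lambda|\lesssim(\lambda/\Phi)^{3/2}\le\lambda^{-\delta}$. So we may assume $d\ge5$ in the remaining steps.

\smallskip
\emph{Step 3: the range $\lambda^{1+\delta}<\Phi\le\lambda^2$.}
Let $G(n)=\chi(n/\lambda^2)e(F(n))$, where $\chi\in C_c^\infty(0,\infty)$ equals $1$ on $[1/4,4]$. Then
\[
S=\int_\R\widehat G(\beta)\Theta(\beta)\,d\beta,
\]
with $\Theta$ as in Lemma \ref{Weyl} for $M=\lambda$, $k_0=0$, $y=x$. On the support of $\chi$, the first two derivatives of $w\mapsto F(\lambda^2w)$ have size $\asymp\Phi$, and the others are $O(\Phi)$. Hence $|\widehat G(\beta)|\lesssim\lambda^2\Phi^{-1/2}$. Outside a range $|\beta|\asymp L$ we have $|\widehat G(\beta)|\lesssim\lambda^2(\Phi+\lambda^2|\beta|)^{-j}$, and the contribution is negligible.

Let $|\beta|\asymp L$. Since $L>\lambda^{\delta-1}$, the fraction in Lemma \ref{Weyl} satisfies $|l/q|\asymp L$. Thus $q\gtrsim1/L$, and there are $O(qL)$ values of $l$ for each $q$. By \eqref{arc},
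\[
|S|\lesssim\lambda^2\Phi^{-1/2}\sum_{q\gtrsim1/L}qL\cdot\lambda^{d-2}q^{-d/2}\lesssim\lambda^{d-1}L^{(d-3)/2}.
\]
Consequently
\begin{equation}\label{smallL}
|U^t_\lambda(x)|\lesssim(\lambda L)^\sigma L^\nu .
\end{equation}

\smallskip
\emph{Step 4: the range $\Phi>\lambda^2$.}
We claim that $|S|\lesssim\lambda^{d-1}L$. This is trivial for $L\ge\lambda$. For $1<L<\lambda$, put $M=\lambda/\sqrt L$. By a smooth partition of unity, split $S$ into $O((\lambda/M)^d)$ sums over balls of radius $M$.

Consider a ball with center $k_0$. Since $L(M/\lambda)^2=1$, the function $Lp(k/\lambda)$ is an affine function of $k$ plus a function of $(k-k_0)/M$ with bounded derivatives. Up to a unimodular factor, the sum over this ball is therefore
\[
\sum_k\tilde a\Big(\frac{k-k_0}M\Big)e\big(k\cdot y+F(|k|^2)\big)
\]
for some amplitude $\tilde a$ and some $y\in\R^d$. On the support, $|k|^2$ lies in an interval $\mathcal I\subset[\lambda^2/4,4\lambda^2]$ of length $O(\lambda M)$. By orthogonality the sum equals
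\[
\int_0^1Z(\beta)\Theta(\beta)\,d\beta,\qquad Z(\beta)=\sum_{n\in\mathcal I\cap\Z}e(F(n)-\beta n).
\]
We have $|F''|\asymp L/\lambda^2$ on $\mathcal I$. So van der Corput's second derivative test \cite[Theorem 2.2]{GK} gives
\[
|Z(\beta)|\lesssim\lambda M\,(L/\lambda^2)^{1/2}+(L/\lambda^2)^{-1/2}\lesssim\lambda .
\]
By Lemma \ref{Weyl}, $|S|\lesssim(\lambda/M)^d\lambda M^{d-2}=\lambda^{d-1}L$, as claimed. Consequently
\begin{equation}\label{largeL}
|U^t_\lambda(x)|\lesssim\lambda^\sigma L^{1-\nu}\le\lambda^\sigma L^{-1/2}.
\end{equation}

If $\sigma<0$, then \eqref{smallL} and \eqref{largeL} are both $O(\lambda^{\delta\sigma})$. Suppose $\sigma\ge0$, and put $\Lambda=\tau^{1/(s+2)}$. Then $L=(\Lambda/\lambda)^{s+2}$ and $\Lambda^\sigma=\tau^{\gamma_1}$. We have $\lambda L\le\Lambda$ when $L\le1$, and $\lambda\le\Lambda$ when $L\ge1$. This completes the proof of \eqref{key}.

\smallskip
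\emph{Step 5: irrational points.}
Let $1/B\le L\le B$, and let constants depend on $B$. Then $\lambda\asymp\Lambda$. The argument of Step 4 with $M=\lambda$ and $y=x$ gives $|S|\lesssim\lambda\int_0^1|\Theta|$. So \eqref{irrational} follows once we show $\int_0^1|\Theta|=o(\lambda^{d-2})$.

Fix a large $B'$. By \eqref{arc}, the $\beta$ with $q>B'$ or $\lambda^2|\beta-l/q|>B'$ contribute $O(\lambda^{d-2}/\sqrt{B'})$. The other $\beta$ form a set of measure $O_{B'}(\lambda^{-2})$. For these, $e((\beta-l/q)|k|^2)$ can be absorbed into the amplitude, and $e(l|k|^2/q)$ is a combination of the characters $e(k\cdot n/q)$. Since $x\notin\Q^d$, none of the points $x+n/q$ lies in $\Z^d$. Poisson summation then gives $\Theta(\beta)=o(\lambda^d)$ uniformly on this set. Let $\lambda\to\infty$ and then $B'\to\infty$.
\end{proof}

\subsection{Lower bounds}

At a rational point, infinitely many fractions $l/q$ contribute to $u^t(x)$, and we have to exclude cancellation among them. We do this by testing $t\mapsto u^t(x)$ against a sequence that selects one fraction.

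\begin{proposition}\label{lower}
Consider Nesterov's method, and assume one of the following:
\begin{enumerate}
\item[(P)] $x=0$, $d\ge\alpha+2$ and $\gamma=\gamma_0$;
\item[(K)] $x\in\Q^d$, $d\ge2\alpha+3$ and $\gamma=\gamma_1$.
\end{enumerate}
Then $\limsup_{t\to\infty}t^{-\gamma}|u^t(x)-c|>0$ for every $c\in\R$.
\end{proposition}

\begin{proof}
Put $R(\theta)=(c_0/\theta)^{1/s}$. By Lemma \ref{kernel}, for large $|\xi|$,
\begin{equation}\label{R}
R(\theta(\xi))^2=|\xi|^2+b(\xi),\qquad R(\theta(\xi))=|\xi|+O(1/|\xi|),
\end{equation}
with a real $b\in S^0$. Let $\lambda$ be large. In case (P) put $\beta=0$ and $\Phi=\lambda$. In case (K) put $\beta=1/Q$ and $\Phi=\lambda^2$, where $Q$ is a fixed positive multiple of $4$ such that $Qx\in2\Z^d$ and $|b|/Q\le1/6$. In both cases put
\[
\omega=c_0\lambda^{-s},\qquad T=\Phi\lambda^s .
\]

\emph{Step 1: the test sequence.}
Take a nonzero $\chi\in C_c^\infty(1/2,2)$ with $\chi\ge0$, and define
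\[
g(\theta)=\chi(\theta/\omega)\,e\big(-\rho R(\theta)-\beta R(\theta)^2\big),\qquad G(\tau)=\frac1{2\pi}\int g(\theta)e^{-i\tau\theta}d\theta .
\]
In the variable $y=\theta/\omega$, the phase of $g$ is $-\rho\lambda y^{-1/s}-\beta\lambda^2y^{-2/s}$. Its first derivative is positive, and all its derivatives have size $\asymp\Phi$. Hence $|G(\tau)|\lesssim\omega\Phi^{-1/2}$. For a suitable $C$ we also have
\[
|G(\tau)|\lesssim\omega(\Phi+\omega|\tau|)^{-j}\qquad\text{for }\tau\notin[T/C,CT].
\]
Take $\zeta\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/C,C]$, and set
\[
X_t=(\tau\omega)^\nu\zeta(\tau/T)G(\tau),\qquad\tau=t-1+\nu .
\]
This sequence is supported on $t\asymp T$, and
\begin{equation}\label{l1}
\sum_t|X_t|\lesssim\Phi^{\nu+1/2}.
\end{equation}
The Fourier series of $g(\theta)e^{-i\nu\theta}$ on $[-\pi,\pi]$ gives
\begin{equation}\label{inversion}
\sum_tX_t(\tau\omega)^{-\nu}e^{i\tau\theta}=g(\theta)+O(\lambda^{-j}),\qquad|\theta|\le\pi .
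\end{equation}

\emph{Step 2: its action on one frequency.}
Let $\omega/4\le\theta\le4\omega$. Since $g(-\theta)=0$, Lemma \ref{filter}(b), \eqref{l1} and \eqref{inversion} give
\begin{equation}\label{inside}
\sum_tX_t\,r(\tau,\theta)=c_+(\omega/\theta)^\nu g(\theta)+O\big(\Phi^{-1/2}+\Phi^{3/2}\omega\big).
\end{equation}
The error is $o(1)$, because $d\ge5$ implies $\Phi^{3/2}\omega\lesssim\lambda^{3-s}\le\lambda^{-1}$. Next we claim that
\begin{equation}\label{outside}
\sum_tX_t=O(\lambda^{-j}),\qquad\sum_tX_t\big(1-r(\tau,\theta)\big)=O(\theta^2\lambda^{-j})
\end{equation}
for $\theta\in(0,\theta_*]\setminus[\omega/4,4\omega]$. After inserting the definition of $G$, it suffices to estimate sums
\[
\sum_{\tau\in\nu+\Z}(\tau\omega)^\nu\zeta(\tau/T)A(\tau)e^{i\tau(\vartheta-\theta')},\qquad\omega/2\le\theta'\le2\omega .
\]
For the second claim, $(A,\vartheta)$ is $(1-r,0)$ if $T\theta\le1$. If $T\theta>1$, it is one of $(1,0)$ and $(A_\pm,\pm\theta)$. In every case $|\partial_\tau^jA|\lesssim(T\theta)^2T^{-j}$ by Lemma \ref{filter}, and $\omega/4\le|\vartheta-\theta'|\le\pi$. Repeated summation by parts bounds the sum by a constant times $\Phi^\nu T(T\theta)^2(T\omega)^{-j}$. This suffices, since $T$ is a fixed power of $\lambda$ and $T\omega\gtrsim\lambda$. The same argument with $(A,\vartheta)=(1,0)$ gives the first claim.

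We have $\sum_k\theta_k^2<\infty$ and $\sum_{|k|\asymp\lambda}|\widehat{f^\circ}(k)|\lesssim\lambda^{(d-1)/2}$. So \eqref{ut}, \eqref{inside} and \eqref{outside} yield
\[
\sum_tX_t\big(u^t(x)-c\big)=-c_+\sum_k(\omega/\theta_k)^\nu g(\theta_k)\widehat{f^\circ}(k)e(k\cdot x)+o(\lambda^{(d-1)/2}).
\]

\emph{Step 3: the Gauss sum.}
By \eqref{ball} and \eqref{R}, the sum over $k$ equals, up to $o(\lambda^{(d-1)/2})$,
\begin{equation}\label{Gauss}
\lambda^{-(d+1)/2}\sum_ka(k/\lambda)\,e(k\cdot x-\beta|k|^2)\big(c'_++c'_-e(-2\rho|k|)\big),
\end{equation}
where $a$ is the amplitude
\[
a(\xi)=|\xi|^{-(d+1)/2}\Big(\frac\omega{\theta(\lambda\xi)}\Big)^\nu\chi\Big(\frac{\theta(\lambda\xi)}\omega\Big)e\big(-\beta b(\lambda\xi)\big).
\]
Since $\theta(\lambda\xi)/\omega\to|\xi|^{-s}$ and $\operatorname{Re}e(-\beta b)\ge1/2$, we have $\operatorname{Re}\int a\gtrsim1$.

The function $k\mapsto e(k\cdot x-\beta|k|^2)$ is periodic, and so it is a fixed finite combination of characters $e(k\cdot y)$. Its mean value $\mathfrak g$ is not zero. Indeed, $\mathfrak g=1$ in case (P). In case (K) we can complete the square in each coordinate because $Qx\in2\Z^d$. As $4\mid Q$, this gives
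\[
|\mathfrak g|=\Big|\frac1Q\sum_{n\bmod Q}e(-n^2/Q)\Big|^d=(2/Q)^{d/2}.
\]
For fixed $y$, Poisson summation shows that $\sum_ka(k/\lambda)e(k\cdot y)$ equals $\lambda^d\int a+o(\lambda^d)$ if $y\in\Z^d$, and is $o(\lambda^d)$ otherwise. Also
\[
\sum_ka(k/\lambda)e(k\cdot y-2\rho|k|)=O(\lambda^{(d+1)/2})=o(\lambda^d).
\]
This follows as in Step 2 of Proposition \ref{upper}; the term of frequency zero is now negligible, because $|\xi|$ has no critical point. Thus \eqref{Gauss} equals $\lambda^{(d-1)/2}\big(c'_+\mathfrak g\int a+o(1)\big)$.

Comparing with \eqref{l1}, we obtain for all large $\lambda$
\[
\max_{t\asymp T}|u^t(x)-c|\gtrsim\lambda^{(d-1)/2}\Phi^{-\nu-1/2}.
\]
In case (P) the right side is $\lambda^{(d-\alpha-2)/2}=T^{\gamma_0}$. In case (K) it is $\lambda^\sigma=T^{\gamma_1}$.
\end{proof}

\subsection{Conclusion of the proof}

Consider assertion (1), assertion (3) with $d<\alpha+2$, and assertion (4) with $d<2\alpha+3$. In these cases Proposition \ref{upper} bounds $\sup_t|U^t_\lambda(x)|$ by a negative power of $\lambda$. Dominated convergence in \eqref{decomposition} gives $u^t(x)\to f^\circ(x)$.

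Next we sum \eqref{key} over $\lambda$. The values of $L$ form a geometric progression, so the third term contributes $O(\tau^{\gamma_1})$ when $\sigma\ge0$. The second term occurs only for $\lambda\asymp\tau^{1/(s+1)}$ and contributes $O(\tau^{\gamma_0})$. Since $\gamma_1<\gamma_0$ when $\sigma\ge0$, we get the finiteness statements in (3) and (4). Divergence and positivity are given by Proposition \ref{lower}.

Let $\sigma\ge0$ and $x\notin\Q^d$, and fix a large $B$. The terms of \eqref{decomposition} with $\lambda\le B$ tend to zero. Those with $1/B\le L\le B$ are bounded in number and are $o(\tau^{\gamma_1})$ by \eqref{irrational}. By \eqref{key}, the other terms contribute $O(B^{-\epsilon}+B^{-1/2}\tau^{\gamma_1})$. Letting $B\to\infty$, we get $\Delta_{\gamma_1}(x)=0$.

It remains to prove (2). Convergence in $L^2$ follows from Lemma \ref{Kindermann} and Parseval's identity. Extend $U^t_\lambda$ to real $\tau\ge\nu$ by means of $r(\tau,\theta)$. Lemma \ref{filter} gives $|\partial_\tau r|\lesssim\theta(1+\tau\theta)^{-\nu}$, and \eqref{ball} gives $\sum_{|k|\asymp\lambda}|\widehat{f^\circ}(k)|^2\lesssim\lambda^{-1}$. Since $\nu>1$,
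\[
\Big\|\sup_t|U^t_\lambda|\Big\|_{L^2}\le\|U^1_\lambda\|_{L^2}+\int_\nu^\infty\|\partial_\tau U^t_\lambda\|_{L^2}\,d\tau\lesssim\lambda^{-1/2}.
\]
So $\sum_\lambda\sup_t|U^t_\lambda(x)|<\infty$ for almost every $x$, and dominated convergence applies again. \qed

\appendix
\section{}\label{app}

Here we prove \eqref{width}. Let $K_N(x,y)=z^D(x)\cdot z^D(y)$ and
\[
\varepsilon_N=\sup_{x,y}|K_N(x,y)-K(x-y)| .
\]
We first show, by the usual induction over the layers (compare \cite{DFS}), that
\begin{equation}\label{concentration}
\mathbb P(\varepsilon_N>N^{-9/20})\lesssim N^{-2}.
\end{equation}
We have $z^0(x)\cdot z^0(y)=1-v(x-y)$. Condition on $z=z^{\ell-1}(x)$ and $z'=z^{\ell-1}(y)$, and put $\varrho=|z||z'|$. Then $z^\ell(x)\cdot z^\ell(y)$ is an average of $N$ independent copies of $2h(w\cdot z)h(w\cdot z')$, where $w$ is a standard Gaussian vector. This variable has mean $\varrho\,\kappa(z\cdot z'/\varrho)$ by the arc-cosine formula of \cite{CS}, and its $L^j$ norm is $O(\varrho)$.

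The function $(\varrho,u)\mapsto\varrho\,\kappa(u/\varrho)$ is Lipschitz on $\{|u|\le\varrho\}$, and $\varrho$ lies between $|z|^2$ and $|z'|^2$. The Marcinkiewicz--Zygmund inequality and induction on $\ell$ therefore give, for every $j\ge2$,
\[
\sup_{x,y}\big\|z^\ell(x)\cdot z^\ell(y)-\kappa^{\circ\ell}(1-v(x-y))\big\|_{L^j(\mathbb P)}\lesssim N^{-1/2}.
\]
Outside an event of probability $O(N^{-2})$, all entries of the $w^\ell$ have modulus at most $N$. In that case $K_N$ has Lipschitz constant $O(N^C)$ for some fixed $C$. The function $K$ is also Lipschitz. A union bound over a grid of mesh $N^{-C-1}$, with $j$ large, proves \eqref{concentration}. By the Borel--Cantelli lemma and $N_t\ge t^9$, we have $t^4\varepsilon_{N_t}\to0$ almost surely.

Let $\mathcal K_N$ and $\mathcal K$ be the integral operators on $L^2(\T^d)$ with kernels $K_N(x,y)$ and $K(x-y)$. Both are positive semidefinite, and $\|\mathcal K\|<1$ by Lemma \ref{kernel}. So both spectra lie in $[0,1]$ once $\varepsilon_N$ is small. Since $\nabla E(W)\cdot z^D=\mathcal K_N(f_N(W,\cdot)-f^\circ)$, the iteration \eqref{iteration} gives $f_N(W^t,\cdot)=(1-r_t(\mathcal K_N))f^\circ$. With the polynomial $q_t(\mu)=(1-r_t(\mu))/\mu$, we thus have at every point
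\[
f_N(W^t,x)=\big\langle K_N(x,\cdot),q_t(\mathcal K_N)f^\circ\big\rangle,\qquad u^t(x)=\big\langle K(x-\cdot),q_t(\mathcal K)f^\circ\big\rangle .
\]
As $|r_t|\le1$ on $[0,1]$, Markov's inequality for polynomials gives $|q_t|\le2t^2$ and $|q_t'|\le4t^4$ there. Computing matrix entries between an eigenbasis of $\mathcal K_N$ and an eigenbasis of $\mathcal K$, we get the Hilbert--Schmidt bound
\[
\|q_t(\mathcal K_N)-q_t(\mathcal K)\|_{HS}\le4t^4\|\mathcal K_N-\mathcal K\|_{HS}\le4t^4\varepsilon_N .
\]
Hence $\sup_x|f_N(W^t,x)-u^t(x)|\lesssim t^4\varepsilon_N$, which proves \eqref{width}.

\end{document}
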